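\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Proof of the Basis Reduction Theorem\\ for the Multi-Branched Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Casale's multi-branched Method of Moments computes the normalizing constants of a closed product-form queueing network through a sequence of linear systems. Its main theorem states that, with $M$ distinct queues and $R$ classes, these systems have at least as many equations as unknowns at every basis level $l\geq\max\{1,R-M\}$, and that $l=\max\{1,R-M\}$ gives the smallest basis with this property. We prove the theorem in a few lines. Once each convolution equation is assigned to the larger of the two models it relates, the difference between the numbers of equations and unknowns factors, and its sign can be read off at every level.

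The same count covers every branching factor. As a separate complement, we show that at these levels, with all branches used and at least one job of class $R$, the coefficient matrix has full column rank exactly when the service demands satisfy an explicit linear independence condition.
\end{abstract}

\section{Introduction}
Closed product-form queueing networks \cite{BCMP} describe systems in which several classes of jobs compete for shared servers. Their exact analysis reduces to the computation of normalizing constants. Classical recursions for this task, such as Convolution \cite{Buz73,ReiK75}, LBANC \cite{ChaS80} and RECAL \cite{ConG86}, become expensive on large multiclass populations. Casale's Method of Moments (MoM) \cite{Cas06,Cas11a} instead updates a fixed number of constants, called a basis, by solving one linear system per job. The size of the basis is governed by its level $l$, the number of replicated queues added to the network.

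The multi-branched MoM \cite{Cas09} enlarges this system with the equations of the Convolution Algorithm. Its main result, \cite[Theorem~1]{Cas09}, says that on a network with $M$ distinct queues and $R$ classes the level can then be lowered from $R$ to $\max\{1,R-M\}$ while keeping at least as many equations as unknowns. The proof in \cite{Cas09} counts old and new equations separately. To isolate the new ones, it classifies models by the number of distinct queues added and evaluates the resulting sum by Vandermonde convolution. It then checks a binomial inequality at the threshold level, with one argument for $R>M+1$ and another for $R\leq M+1$. The other levels are left to the reader. This is the simplest earlier proof known to us. The method also has a journal version \cite{Cas11b}, whose proofs we have not been able to consult.

Our idea is that the new equations need not be isolated. Casale observes in \cite[Section~3.1]{Cas09} that the old convolution equations are special cases of the added ones. We therefore discard the old copies and keep the added family whole. All models with the same number of queues then carry the same number of equations, and the theorem follows from the ratio of two consecutive binomial coefficients. No sum has to be evaluated, the two ranges of $R$ are treated together, and all levels are settled at once.

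Section~\ref{sec:background} defines the equations, and Section~\ref{sec:example} shows the count on a small network. Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}, and extends it to any branching factor. Section~\ref{sec:rank}, which that proof does not use, studies the rank of the system. Section~\ref{sec:conclusions} concludes.

\section{Background}
\label{sec:background}
We follow the notation of \cite{Cas09}. The network has $M\geq1$ distinct queues and $R\geq1$ classes. Queue $k$ is present in $m_k\geq1$ copies and has service demand $D_{k,r}$ for class $r$. Class $r$ has delay $Z_r$ and population $N_r$. We write $\vec m=(m_1,\ldots,m_M)$ and $\vec N=(N_1,\ldots,N_R)$. The $i$th unit vector is $\vec1_i$, and we set $\vec1_0=\vec0$.

The normalizing constant $G(\vec m,\vec N)$ is the coefficient of $z_1^{N_1}\cdots z_R^{N_R}$ in the classical generating function (see, e.g., \cite{BerM93})
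\[
\exp\Bigl(\sum_{r=1}^R Z_rz_r\Bigr)\prod_{k=1}^M\Bigl(1-\sum_{r=1}^R D_{k,r}z_r\Bigr)^{-m_k}.
\]
In particular, it is zero when a population is negative.

\subsection{Recursive Equations}
Multiplying the generating function by $1-\sum_rD_{k,r}z_r$ gives the \emph{generalized convolution expression} (GCE) for queue $k$ on the model $\vec m$:
\begin{equation}
\label{eq:gce}
G(\vec m,\vec N)=G(\vec m-\vec1_k,\vec N)+\sum_{r=1}^R D_{k,r}\,G(\vec m,\vec N-\vec1_r).
\end{equation}
The \emph{convolution expression} (CE) for queue $k$ on $\vec m$ is (\ref{eq:gce}) with $\vec m+\vec1_k$ in place of $\vec m$. Applying $z_r\,\partial/\partial z_r$ to the generating function gives the \emph{population constraint} (PC) of class $r$ on $\vec m$:
\begin{equation}
\label{eq:pc}
N_r\,G(\vec m,\vec N)=Z_r\,G(\vec m,\vec N-\vec1_r)+\sum_{k=1}^M m_kD_{k,r}\,G(\vec m+\vec1_k,\vec N-\vec1_r).
\end{equation}

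\subsection{Method of Moments (MoM)}
Fix a level $l\geq1$. Consider the models $\vec m+\vec\delta$, where $\vec\delta$ is a vector of nonnegative integers with sum $|\vec\delta|$. Call such a model \emph{upper} if $|\vec\delta|=l$ and \emph{lower} if $|\vec\delta|=l-1$. The number of models with $|\vec\delta|=j$ is
\begin{equation}
\label{eq:ratio}
a_j=\binom{M+j-1}{j}=\frac{M(M+1)\cdots(M+j-1)}{j!},
\qquad\text{so}\qquad
a_l=\frac{M+l-1}{l}\,a_{l-1}.
\end{equation}
The \emph{basis} $\vec V_l(\vec N)$ lists, for each upper or lower model $\vec m'$, the $R$ constants
\[
G(\vec m',\vec N-\vec1_s),\qquad s=0,\ldots,R-1.
\]
In one step of MoM these entries are the unknowns, while $\vec V_l(\vec N-\vec1_R)$ is given. The \emph{MoM equations} are, on each lower model:
\begin{itemize}
\item the $M$ CEs at population $\vec N$;
\item $2R-1$ PCs, namely those of classes $1,\ldots,R-1$ at population $\vec N$, and that of class $R$ at each of the populations $\vec N-\vec1_s$, $s=0,\ldots,R-1$.
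\end{itemize}
By inspection of (\ref{eq:gce}) and (\ref{eq:pc}), they involve only entries of $\vec V_l(\vec N)$ and $\vec V_l(\vec N-\vec1_R)$. The multi-branched MoM adds GCEs at population $\vec N$ on the upper models. A GCE that is already present as a CE is counted once.

\section{Motivating Example}
\label{sec:example}
Let $M=2$ and $R=4$, and add both GCEs on every upper model. These include all the CEs. Each of the $l+1$ upper models has two GCEs for four unknowns, so it is two equations short. Each of the $l$ lower models has seven PCs for four unknowns, so it has three equations to spare. The balance is
\[
3l-2(l+1)=l-2.
\]
At levels $1$, $2$ and $3$ the coefficient matrix has size $11\times12$, $20\times20$ and $29\times28$, respectively. The first level with enough equations is thus $l=2=R-M$. The general proof is the same calculation.

\section{Basis Reduction in the Multi-Branched Method of Moments}
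\label{sec:main}
The following is \cite[Theorem~1]{Cas09}, together with an exact formula for the surplus of equations.

\begin{theorem}
\label{thm:main}
Let $M,R,l\geq1$. Adding to the MoM equations the GCEs for $k=1,\ldots,M$ on all upper models gives a linear system
\begin{equation}
\label{eq:system}
\mathbf A_l(\vec N)\,\vec V_l(\vec N)=\vec V_l^{-k}(\vec N)+\mathbf B_l(\vec N)\,\vec V_l(\vec N-\vec1_R),
\end{equation}
where the nonzero entries of $\vec V_l^{-k}(\vec N)$ come from the level-$l$ bases of the smaller networks $\vec m-\vec1_k$. Its numbers $E$ of equations and $U$ of unknowns satisfy
\begin{equation}
\label{eq:surplus}
E-U=\frac{a_{l-1}}{l}\,(M-1)\,(l+M-R).
\end{equation}
Hence $E\geq U$ for every $l\geq\max\{1,R-M\}$. Among all levels with $E\geq U$, the level $l=\max\{1,R-M\}$ gives a basis of minimum cardinality.
\end{theorem}

\begin{proof}
In the GCE for queue $k$ on an upper model $\vec m+\vec\delta$, the only constant that can lie outside $\vec V_l(\vec N)$ and $\vec V_l(\vec N-\vec1_R)$ is $G(\vec m-\vec1_k+\vec\delta,\vec N)$. When it does, we put it in $\vec V_l^{-k}(\vec N)$. This gives (\ref{eq:system}).

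Every CE on a lower model is a GCE on an upper model. The system therefore consists of $M$ GCEs per upper model and $2R-1$ PCs per lower model. Every model has $R$ unknowns, so by (\ref{eq:ratio})
\begin{align*}
E-U&=(M-R)\,a_l+(R-1)\,a_{l-1}\\
&=\frac{a_{l-1}}{l}\bigl[(M-R)(M+l-1)+(R-1)\,l\bigr]
=\frac{a_{l-1}}{l}\,(M-1)(l+M-R).
\end{align*}
For $M\geq2$ this is nonnegative exactly when $l\geq R-M$, and the cardinality $R(a_l+a_{l-1})$ of the basis increases with $l$. For $M=1$ every level has $E=U=2R$.
\end{proof}

Two conventions of \cite{Cas09} deserve a comment. First, the phrase ``more equations than unknowns'' there means $E\geq U$: this is the inequality used in its proof, and equality holds at $l=R-M$. Second, the count there omits the $Ra_{l-1}$ constants of the lower models and the $Ra_{l-1}$ PCs of class $R$ that determine them. This leaves $E-U$ unchanged and gives the cardinality $Ra_l$, which is again increasing in $l$ for $M\geq2$ and constant for $M=1$. The theorem thus holds under either way of counting.

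Formula (\ref{eq:surplus}) also explains why each branch of the recursion saves one level.

\begin{corollary}
\label{cor:branch}
Suppose that GCEs are added on all upper models, but only for $B$ of the queues, $0\leq B\leq M$. Then
\[
E-U=\frac{a_{l-1}}{l}\,(M-1)\,(l+B-R).
\]
Hence $E\geq U$ for every $l\geq\max\{1,R-B\}$, and $l=\max\{1,R-B\}$ minimizes the cardinality of the basis subject to $E\geq U$.
\end{corollary}

\begin{proof}
Each of the other $M-B$ queues contributes $a_{l-1}$ CEs instead of $a_l$ GCEs. The loss is $a_l-a_{l-1}=a_{l-1}(M-1)/l$ equations per queue, which lowers the last factor of (\ref{eq:surplus}) by one. The conclusion follows as in Theorem~\ref{thm:main}.
\end{proof}

The case $B=0$ gives the level $R$ of the original MoM, and $B=1$ is \cite[Theorem~2]{Cas09}. The general case is \cite[Corollary~1]{Cas09}, where $\min\{1,R-B\}$ should read $\max\{1,R-B\}$.

\section{Rank of the Linear System}
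\label{sec:rank}
Like its original, Theorem~\ref{thm:main} counts equations and makes no claim about their independence. We now determine when (\ref{eq:system}) has a unique solution, its right-hand side being given. Define the vectors of $\mathbb R^M$
\[
\vec d_0=-(1,\ldots,1),\qquad \vec d_r=(D_{1,r},\ldots,D_{M,r}),\quad r=1,\ldots,R-1.
\]
Call the demands \emph{nondegenerate} if any $\min\{M,R\}$ of these $R$ vectors are linearly independent. This excludes only a set of demands of measure zero.

The induction below is modeled on a known fact: given $n\geq M$ linear forms in $M$ variables, any $M$ of them independent, their products taken $n-M+1$ at a time span all forms of that degree (see, e.g., \cite{Toh10}). We argue directly and do not use this fact.

\begin{theorem}
\label{thm:rank}
Let $N_R\geq1$ and $l\geq\max\{1,R-M\}$. The matrix $\mathbf A_l(\vec N)$ of Theorem~\ref{thm:main} has full column rank if and only if the demands are nondegenerate.
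\end{theorem}

\begin{proof}
Let $x$ be a vector with entry $x_s(\vec\delta)$ in the position of $G(\vec m+\vec\delta,\vec N-\vec1_s)$. In the system $\mathbf A_l(\vec N)x=0$, the PCs of class $R$ say that $x$ vanishes on the lower models, because $N_R\neq0$. The other rows then become
\begin{align*}
x_0(\vec\delta)-\sum_{r=1}^{R-1}D_{k,r}\,x_r(\vec\delta)&=0 &&(|\vec\delta|=l,\ 1\leq k\leq M),\\
\sum_{k=1}^M(m_k+\delta_k)D_{k,r}\,x_r(\vec\delta+\vec1_k)&=0 &&(|\vec\delta|=l-1,\ 1\leq r<R).
\end{align*}
The positive weights $w(\vec\delta)=\prod_k\binom{m_k+\delta_k-1}{\delta_k}$ satisfy $(\delta_k+1)\,w(\vec\delta+\vec1_k)=(m_k+\delta_k)\,w(\vec\delta)$. Put
\[
F_s=\sum_{|\vec\delta|=l}w(\vec\delta)\,x_s(\vec\delta)\,t_1^{\delta_1}\cdots t_M^{\delta_M},
\qquad
\partial_r=\sum_{k=1}^MD_{k,r}\frac{\partial}{\partial t_k}.
\]
Comparing coefficients identifies the kernel of $\mathbf A_l(\vec N)$ with the tuples $(F_0,\ldots,F_{R-1})$ of homogeneous polynomials of degree $l$ such that
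\begin{equation}
\label{eq:kernel}
\sum_{s=0}^{R-1}F_s\,\vec d_s=\vec0,\qquad\qquad \partial_rF_r=0\quad(1\leq r<R).
\end{equation}

Suppose that the demands are nondegenerate and that (\ref{eq:kernel}) holds. If $R\leq M$, its first equation forces every $F_s$ to vanish. Let $R>M$. For $S\subseteq\{1,\ldots,R-1\}$ with $|S|\leq R-M$, write $\partial_S=\prod_{r\in S}\partial_r$. We show by downward induction on $|S|$ that $\partial_SF_s=0$ for all $s$. The case $S=\emptyset$ then says that the kernel is zero.

If $|S|=R-M$, apply $\partial_S$ to the first equation of (\ref{eq:kernel}). The coefficients $\partial_SF_s$ with $s\in S$ vanish by the second equation. The remaining $M$ vectors $\vec d_s$ are independent, so their coefficients vanish too. If $|S|<R-M$, at least $M$ indices $r\in\{1,\ldots,R-1\}$ lie outside $S$. For each of them, $\partial_r\partial_SF_s=0$ by induction. The corresponding directions $\vec d_r$ span $\mathbb R^M$, so $\partial_SF_s$ is constant. It is also homogeneous of degree $l-|S|>0$, hence zero.

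Conversely, degenerate demands admit a nontrivial relation $\sum_sc_s\vec d_s=\vec0$ with at most $M$ nonzero coefficients. The vectors $\vec d_s$ with $c_s\neq0$ span a proper subspace of $\mathbb R^M$, so some $\vec v\neq\vec0$ is orthogonal to all of them. Then $F_s=c_s(v_1t_1+\cdots+v_Mt_M)^l$ is a nonzero solution of (\ref{eq:kernel}).
\end{proof}

For $M\geq2$, $N_R\geq1$ and nondegenerate demands, Theorems~\ref{thm:main} and~\ref{thm:rank} show that $\max\{1,R-M\}$ is exactly the first level at which (\ref{eq:system}) determines the basis. For degenerate demands, raising the level never restores uniqueness.

\section{Conclusions}
\label{sec:conclusions}
The basis reduction theorem of the multi-branched MoM follows from a count made model by model. Each upper model contributes $M-R$ to the surplus of equations, each lower model contributes $R-1$, and the two kinds occur in the ratio $(M+l-1):l$. The same count handles every branching factor. The rank criterion of Section~\ref{sec:rank} covers only $B=M$, and a natural next step is to find its analogue for $B<M$.

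\end{document}
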